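# On the Minimal Dimension of Model-Free Filters for the Output Regulation Problem of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—An output-based data-driven regulator consists of a linear filter, fixed before the plant is known, and a static gain on the filter state, which is learned. For plants with $n$ states, $m$ inputs and $p\le m$ outputs, the filter of Lin and Huang has $n(m+p)+n_z$ states, of which $n_z$ form the internal model. This paper asks how many states a fixed filter needs if every stabilizable, observable and nonresonant plant of that size is to be regulated by some gain. For $p=1$, we show that the minimum is exactly $n+\lceil n/m\rceil+n_z$, provided that $m=1$ and $n\ge2$, or that $n\ge3$ and $n\ne m+1$. For single-input single-output plants with $n\ge2$, the existing filter is thus minimal, and it is essentially the only minimal one. For $2\le p<m$ and for $p=m=2$, the minimum is $mn/(m-1)+O(m+n_z)$. For $p=m\ge3$, the coefficient of $n$ lies between $m/(m-1)$ and $1+2/m$. For the smaller filters, we prove that a regulating gain exists but give no algorithm for learning it.

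## I. Introduction

When the state of an unknown plant is not measured, learning-based control methods usually replace it by the state of a known filter driven by the input and the output. Such filters originate in adaptive observer design [1]. Reference [2] used a filter of dimension $n(m+p)$ to solve the linear quadratic regulator (LQR) problem by policy iteration and value iteration. References [3] and [4] extended this approach to tracking and output regulation with larger filters. Lin and Huang [5] then showed that the filter of [2], together with an internal model of dimension $n_z$, suffices for every stabilizable, observable and nonresonant plant. They list the dimension $n(m+p)+n_z$ as an advantage over [3] and [4]. This raises the question of how small the dimension can be.

Several recent works reduce the filter by using additional information or by weakening the guarantee. Reference [6] sizes the filter by the observability index, which is assumed to be the same for all outputs. Reference [7] selects $n(m+1)$ components of the full filter after the data have been collected. Reference [8] draws a random filter of dimension $n(m+1)$, which works for any fixed plant with probability one. All these constructions reconstruct the plant state, which regulation does not require.

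The lower bounds known to us concern different problems. Reference [9] bounds the number of fixed filters needed for prediction with bounded coefficients. References [10]–[12] study static or low-order stabilization when the whole controller may depend on the plant. Here only the gain may depend on the plant. Let $N^*$ be the least dimension of a fixed filter that admits a regulating gain for every plant in the class of [5]. Our contributions are the following.

1) For $p=1$, we prove $N^*\le n+\lceil n/m\rceil+n_z$. Equality holds if $m=1$ and $n\ge2$, or if $n\ge3$ and $n\ne m+1$.

2) For $m=p=1$ and $n\ge2$, every minimal filter is that of [5], up to coordinates, the observer polynomial, and the way the measurement is split between the output and the tracking error.

3) For $2\le p<m$ and for $p=m=2$, we prove $N^*=mn/(m-1)+O(m+n_z)$. Thus the coefficient of $n$ decreases to one as inputs are added, whereas that of [5] grows.

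4) For $p=m\ge3$, we bound the coefficient of $n$ between $m/(m-1)$ and $1+2/m$. The ratio of these bounds is at most $9/8$.

Section II formulates the problem, and Section III develops the tools for the lower bounds. Sections IV and V treat single-output and multi-output plants, respectively. Section VI gives two examples, and Section VII closes the paper.

**Notation** $\mathbb R[s]$ is the ring of real polynomials, $\mathcal P_j$ is its subspace of degree at most $j$, and $\sigma=s+1$. A polynomial is Hurwitz if it is nonzero and has no root with nonnegative real part. A polynomial vector is primitive if its entries have no common root. Modules are over $\mathbb R[s]$, and the codimension of a submodule is the real dimension of the quotient. A property is generic if it holds outside a proper algebraic subset. The spectrum of $A$ is $\lambda(A)$. Constants implied by $O(m+n_z)$ are absolute. Standard facts on polynomial matrices can be found in [13].

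## II. Preliminaries and Problem Formulation

### A. Existing Results

The plant and the exosystem are
$$\dot x=Ax+Bu+Ev,\qquad y=Cx,\qquad e=Cx+Fv,\qquad \dot v=Sv, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y,e\in\mathbb R^p$ and $v\in\mathbb R^q$. We write $P(s)=C(sI-A)^{-1}B$ and adopt the assumptions of [5].

**Assumption 1.** $(A,B)$ is a stabilizable pair.

**Assumption 2.** $(A,C)$ is an observable pair.

**Assumption 3.** Every eigenvalue of $S$ has nonnegative real part.

**Assumption 4.** The matrix $\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}$ has rank $n+p$ at each $\lambda\in\lambda(S)$.

Assumption 4 is the nonresonance condition. It forces $p\le\min\{m,n\}$, which we assume throughout.

Let $\mu$ be the minimal polynomial of $S$, let $d=\deg\mu\ge1$, and let $n_z=pd$. The internal model is
$$\dot z=G_1z+G_2e, \tag{2}$$
where $(G_1,G_2)$ consists of $p$ copies of the controllable canonical form of $1/\mu(s)$. Let
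$$Y=\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix},\qquad J=\begin{bmatrix}B\\0\end{bmatrix}.$$
The next lemma follows from Lemmas 1.26 and 1.27 of [14]; see also [5, Section III].

**Lemma 1.** Under Assumptions 1, 3 and 4, $(Y,J)$ is stabilizable. Moreover, if a linear control law contains (2) and makes the closed loop exponentially stable for $v=0$, then $e(t)\to0$ for all $E$, $F$ and all initial states.

The control law of [5] passes each component of $u$ and $y$ through the controllable canonical form of $1/\Lambda(s)$, where $\Lambda$ is a monic Hurwitz polynomial of degree $n$. These states and $z$ are stacked into a vector $\rho$. By Theorem 3 of [5], under Assumptions 1–4, some feedback $u=K\rho$ solves the output regulation problem.

### B. Problem Formulation

We consider all control laws of the form
$$\dot\rho=\Phi\rho+Gu+H_yy+H_ee,\qquad u=K\rho,\qquad \rho\in\mathbb R^N. \tag{3}$$
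We call $(\Phi,G,H_y,H_e)$ the *filter*. It need not be stable, contain (2), or reconstruct $x$. With $H=H_y+H_e$, the closed-loop matrix is
$$A_c=\begin{bmatrix}A&BK\\HC&\Phi+GK\end{bmatrix}.$$
Writing $\delta_K=\det(sI-\Phi-GK)$, we have
$$\det(sI-A_c)=\det(sI-A)\,\delta_K\,\det\!\big(I_p-PK(sI-\Phi-GK)^{-1}H\big). \tag{4}$$

Fix $n,m,p$ and a matrix $S$ satisfying Assumption 3. The filter is *universal* if, for every $(A,B,C)$ satisfying Assumptions 1, 2 and 4, there is a $K$ such that $A_c$ is Hurwitz and $e(t)\to0$ for all $E$, $F$ and all initial states.

**Problem 1.** Find the least dimension $N^*$ of a universal filter.

By [5], $N^*\le n(m+p)+n_z$. Since $K$ may be chosen with full knowledge of $(A,B,C)$, a lower bound on $N^*$ applies to every method of learning $K$.

## III. Necessary Conditions for Universal Filters

Call a plant with $m$ inputs, $p$ outputs and order at most $n$ a *test plant* if it is stabilizable and detectable, $\lambda(A)\cap\lambda(S)=\emptyset$, and $P(\lambda)$ has rank $p$ for all $\lambda\in\lambda(S)$. Call $(\Phi,G,H)$ *admissible* if, for each test plant, there is a $K$ such that $A_c$ is Hurwitz and $\mu\mid\delta_K$.

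**Lemma 2.** The triple $(\Phi,G,H)$ of a universal filter is admissible. The restriction of an admissible triple to the controllable subspace of $(\Phi,[G\ H])$ is admissible.

*Proof:* Take a minimal realization of a test plant. Pad it to order $n$ with distinct new negative eigenvalues, zero rows of $B$ and nonzero columns of $C$. The padded plant satisfies Assumptions 1, 2 and 4. By (4), a gain stabilizes it if and only if it stabilizes the test plant.

Let $K$ be a regulating gain for the padded plant. Choose any $X_0\in\mathbb R^{n\times q}$, and set $F=0$ and $E=X_0S-AX_0$. Since $A_c$ and $S$ have disjoint spectra, the closed loop has solutions $x=Xv$, $\rho=Zv$. Along them $e=CXv\to0$, so $CX=0$ by Assumption 3. Hence
$$ZS=(\Phi+GK)Z,\qquad (X-X_0)S=A(X-X_0)+BKZ.$$
The Cayley–Hamilton theorem gives $Z\delta_K(S)=0$. Therefore $X_1=(X-X_0)\delta_K(S)$ satisfies $X_1S=AX_1$, and so $X_1=0$. It follows that $CX_0\delta_K(S)=0$ for all $X_0$. As $C\ne0$, we obtain $\delta_K(S)=0$, that is, $\mu\mid\delta_K$.

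For the second statement, the characteristic polynomial of the uncontrollable part of $(\Phi,[G\ H])$ divides both $\det(sI-A_c)$ and $\delta_K$. It is therefore Hurwitz and coprime to $\mu$, and removing it preserves both properties. $\Box$

Next, let $\mathcal M\subset\mathbb R[s]^2$ be a submodule of finite codimension. It has a basis $(\chi,\theta)$, $(0,\psi)$ with $\chi$ and $\psi$ monic. Here $\chi$ generates the set of first components of $\mathcal M$, and $\psi$ generates $\{w:(0,w)\in\mathcal M\}$. Define
$$\gamma=\gcd(\chi,\theta,\psi),\qquad \omega=\chi\psi/\gamma. \tag{5}$$
The basis has Smith form $\operatorname{diag}(\gamma,\omega)$, so $\omega$ generates the annihilator of $\mathbb R[s]^2/\mathcal M$. Both $\chi$ and $\psi$ divide $\omega$.

All our lower bounds come from the following lemma. It converts stabilizability into a degree inequality by approaching an unstable pole–zero cancellation.

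**Lemma 3.** Let $L,r\ge0$ and $\bar n\ge r+2$ be integers, and let
$$\mathcal X=\{(\delta,w)\in\mathcal M:\ \deg\delta\le L,\ \deg w\le L+r-1\}.$$
Consider the pairs $(a,\alpha)$ with $a$ monic of degree $\bar n$ and $\deg\alpha\le\bar n-1-r$. Suppose that, for a dense set of such pairs, $a\delta-\alpha w$ is Hurwitz for some $(\delta,w)\in\mathcal X$. Then $\gamma$ is Hurwitz and
$$\deg\omega\le L+r-\bar n. \tag{6}$$

*Proof:* Since $\gamma$ divides every $a\delta-\alpha w$, it is Hurwitz.

For each irreducible factor $\pi$ of $\omega$, the set $\mathcal S_\pi=\{f\in\mathbb R[s]^2:(\omega/\pi)f\in\mathcal M\}$ is a proper submodule. Consider the affine space of pairs $(\alpha_0,a_0)$ with $\alpha_0\in\mathbb R$ and $a_0$ monic of degree $\bar n-1\ge1$. It is invariant under adding $(1,0)$ and $(0,1)$, so no $\mathcal S_\pi$ contains it. We can thus choose $(\alpha_0,a_0)$ outside all the $\mathcal S_\pi$ and with $\alpha_0\neq0$. For this pair, $g\cdot(\alpha_0,a_0)\in\mathcal M$ implies $\omega\mid g$.

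Suppose that (6) fails. If $(\delta,w)\in\mathcal X$ and $a_0\delta=\alpha_0w$, then $(\delta,w)=g\cdot(\alpha_0,a_0)$ with $g=\delta/\alpha_0$. A nonzero $g$ would give
$$\deg w\ge\deg\omega+\bar n-1>L+r-1.$$
Hence the map $(\delta,w)\mapsto a_0\delta-\alpha_0w$ is injective on $\mathcal X$.

Now take pairs $(a_j,\alpha_j)$, $j\ge1$, from the dense set that converge to $(s-1)(a_0,\alpha_0)$. Choose $(\delta_j,w_j)\in\mathcal X$ of unit norm such that $a_j\delta_j-\alpha_jw_j$ is Hurwitz. Along a subsequence, $(\delta_j,w_j)\to(\delta,w)\ne0$. The Hurwitz polynomials then converge to $(s-1)(a_0\delta-\alpha_0w)$, which is nonzero and vanishes at $s=1$. By Rouché's theorem, they eventually have a root near $1$, a contradiction. $\Box$

The last lemma selects an input direction that is unfavorable for a given filter.

**Lemma 4.** Let $\mathcal U\subset\mathbb R[s]^m$ be a submodule of finite codimension $c\ge1$. There are a primitive row $\tau\in\mathbb R[s]^{1\times m}$ and a polynomial $\psi$ such that $\tau\mathcal U=\psi\mathbb R[s]$ and
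$$\deg\tau\le c-\lceil c/m\rceil,\qquad \deg\psi\ge\deg\tau+\lceil c/m\rceil .$$

*Proof:* Write $\mathcal U=D\,\mathbb R[s]^m$ with $D$ column reduced. The column degrees sum to $c=\deg\det D$, so we may assume that the last one is at least $\lceil c/m\rceil$. The last row $\tilde\tau$ of $\operatorname{adj}D$ then has degree at most $c-\lceil c/m\rceil$, and $\tilde\tau D=[0\ \cdots\ 0\ \det D]$. Dividing $\tilde\tau$ and $\det D$ by the greatest common divisor of the entries of $\tilde\tau$ gives $\tau$ and $\psi$. $\Box$

**Remark 1.** The use of a limit to pass from stabilizability to an algebraic condition goes back to [10]. Near cancellations were used in [12] to force a high order of stable compensators. Lemma 3 applies these ideas to the linear space of controllers generated by a fixed filter.

## IV. Main Results for Single-Output Plants

Throughout this section $p=1$, so $n_z=d$.

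### A. The Controllers Generated by a Filter

Every $f=\sum_jf_js^j\in\mathbb R[s]^N$ can be written as
$$f=(sI-\Phi)\tilde f+\textstyle\sum_j\Phi^jf_j \tag{7}$$
with $\tilde f$ polynomial. Define
$$\mathcal D=\{(\xi,\delta)\in\mathbb R[s]^m\times\mathbb R[s]:\ (sI-\Phi)^{-1}(G\xi+H\delta)\text{ is polynomial}\}.$$
This is the kernel of the map that sends $(\xi,\delta)$ to the remainder of $G\xi+H\delta$ in (7). That map is a module homomorphism when $s$ acts on $\mathbb R^N$ as $\Phi$.

Suppose that $(\Phi,[G\ H])$ is controllable, and let $N_u$ be the dimension of the controllable subspace of $(\Phi,G)$. The homomorphism is then onto, which has three consequences.

(F1) The module $\mathcal U=\{\xi:(\xi,0)\in\mathcal D\}$ has codimension $N_u$.

(F2) The last components of the elements of $\mathcal D$ are the multiples of a monic polynomial $\bar\chi$ of degree $N-N_u$.

(F3) $\mathcal D$ determines $(\Phi,G,H)$ up to a change of coordinates, since $\mathbb R^N\cong\mathbb R[s]^{m+1}/\mathcal D$.

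For a gain $K$, let $\xi_K=K\operatorname{adj}(sI-\Phi-GK)H$. Then $(\xi_K,\delta_K)$ belongs to the affine space
$$\mathcal D_N=\{(\xi,\delta)\in\mathcal D:\ \deg\xi<N,\ \delta\text{ monic of degree }N\}.$$
With $a=\det(sI-A)$ and $b=C\operatorname{adj}(sI-A)B$, equation (4) becomes
$$\det(sI-A_c)=a\delta_K-b\xi_K. \tag{8}$$

**Lemma 5.** If $(\Phi,[G\ H])$ is controllable and $H\ne0$, then the pairs $(\xi_K,\delta_K)$ are dense in $\mathcal D_N$.

*Proof:* For $(\xi,\delta)\in\mathcal D_N$, the vector $\varrho=(sI-\Phi)^{-1}(G\xi+H\delta)$ has $N$ entries in $\mathcal P_{N-1}$. Suppose that they are linearly independent. Then $\xi=K\varrho$ for some $K$, and
$$(sI-\Phi-GK)^{-1}H=\varrho/\delta .$$
Independence of the entries shows that $(\Phi+GK,H)$ is controllable. The least common denominator of the left side is therefore $\delta_K$, which gives $\delta=\delta_K$ and $\xi=\xi_K$.

Independence is the nonvanishing of a polynomial function on $\mathcal D_N$, so it suffices to verify it at one point. Heymann's lemma [15] states that a controllable pair can be made controllable from any nonzero vector in the range of its input matrix by state feedback. Feedback through $H$ does not affect controllability from $H$, so $(\Phi+GK_0,H)$ is controllable for some $K_0$. The point $(\xi_{K_0},\delta_{K_0})$ has the required property. $\Box$

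### B. The Minimal Dimension

**Theorem 1.** Let $p=1$. For the class of plants defined by Assumptions 1–4,

(i) $N^*\le n+\lceil n/m\rceil+n_z$ for all $n$ and $m$;

(ii) equality holds if $m=1$ and $n\ge2$, or if $n\ge3$ and $n\ne m+1$.

*Proof:* Let $\ell=\lceil n/m\rceil$.

Part (i). Choose $\kappa_1,\dots,\kappa_m\in\{\ell-1,\ell\}$ with sum $n$. Let $\rho$ consist of the state $z$ of (2) and the chains of first-order lags
$$\sigma^{-j}u_i\quad(1\le j\le\kappa_i,\ 1\le i\le m),\qquad \sigma^{-j}y\quad(1\le j\le\ell). \tag{9}$$
Then $N=n+\ell+d$. Since $\sigma$ and $\mu$ are coprime, $(\Phi,[G\ H])$ is controllable and
$$\mathcal D=\{(\xi,\delta):\ \sigma^{\kappa_i}\mid\xi_i\text{ for all }i,\ \ \sigma^\ell\mu\mid\delta\}.$$

Consider any plant in the class. Up to signs, the row $[\,C\operatorname{adj}(\lambda I-A)\ \ a(\lambda)\,]$ consists of the maximal minors of $\operatorname{col}(A-\lambda I,C)$. By Assumption 2, it is nonzero and spans the left kernel of that matrix. Assumption 4 therefore says that $b(\lambda)\ne0$ on $\lambda(S)$. If $a(\lambda)=0$ and $b(\lambda)=0$, then $C\operatorname{adj}(\lambda I-A)$ is a left eigenvector of $A$ that annihilates $B$, and Assumption 1 gives $\operatorname{Re}\lambda<0$. Thus the greatest common divisor of $a\mu$ and the entries of $b$ is Hurwitz.

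Let $\phi$ be a monic Hurwitz multiple of this divisor of degree $2n+d$, and write
$$\phi=a\mu g-bf,\qquad g\in\mathbb R[s],\quad f\in\mathbb R[s]^m.$$
After reducing $f$ modulo $a\mu$, we have $\deg f<n+d$, and then $g$ is monic of degree $n$. The pair $(\xi,\delta)=(\sigma^\ell f,\sigma^\ell\mu g)$ lies in $\mathcal D_N$, and $a\delta-b\xi=\sigma^\ell\phi$ is Hurwitz.

On $\mathcal D_N$, the polynomial $a\delta-b\xi$ is monic of degree $n+N$, so it remains Hurwitz near this pair. Lemma 5 and (8) give a stabilizing gain, and Lemma 1 gives regulation.

Part (ii). We show that every admissible triple has $N\ge n+\ell+d$. By Lemma 2, we may assume that $(\Phi,[G\ H])$ is controllable.

Let $\tau$ be a primitive row of degree $r\le n-2$, and let
$$\mathcal M=\{(\delta,\tau\xi):\ (\xi,\delta)\in\mathcal D,\ \mu\mid\delta\}.$$
This module contains $\mu\det(sI-\Phi)\mathbb R[s]^2$, so it has finite codimension. In the notation of (5), $\chi=\operatorname{lcm}(\bar\chi,\mu)$, and $\psi$ generates $\tau\mathcal U$.

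Take $a$ monic of degree $n$ and $\deg\alpha\le n-1-r$. Generically, $a$, $\alpha$ and $\mu$ are pairwise coprime. A minimal realization of $\alpha\tau/a$ is then a test plant with characteristic polynomial $a$. By admissibility and (8), Lemma 3 applies with $L=N$ and $\bar n=n$. Since $\gamma$ is Hurwitz, it is coprime to $\mu$, so $\gamma\mu\mid\chi$. We conclude that
$$\bar\chi\mid\omega,\qquad \psi\mu\mid\omega,\qquad \deg\omega\le N+r-n. \tag{10}$$

First take $\tau=[1\ 0\ \cdots\ 0]$. Then (F2) and (10) give $N-N_u\le N-n$, that is,
$$N_u\ge n. \tag{11}$$

Next let $c_0=m(\ell-1)+1\le n$. The composition factors of $\mathbb R[s]^m/\mathcal U$ have real dimension one or two. By (F1) and (11), some submodule $\mathcal U'\supset\mathcal U$ has codimension $c\in\{c_0,c_0+1\}$. Take $\tau$ from Lemma 4 applied to $\mathcal U'$. Since $\lceil c/m\rceil\ge\ell$ and $\tau\mathcal U\subset\tau\mathcal U'$, we have $\deg\psi\ge r+\ell$.

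It remains to check that $r\le n-2$. If $m=1$, then $r=0$. Otherwise $r\le c_0+1-\ell$. This bound equals $1$ for $\ell=1$, equals $m$ for $\ell=2$, and is at most $n-2$ for $\ell\ge3$. The hypotheses on $n$ cover the first two cases. Now (10) gives
$$r+\ell+d\le\deg\psi+d\le N+r-n,$$
so $N\ge n+\ell+d$. $\Box$

### C. Uniqueness in the Single-Input Case

**Theorem 2.** Let $m=p=1$ and $n\ge2$. Then $N^*=2n+n_z$. For every universal filter of this dimension, $(\Phi,G,H_y+H_e)$ is similar to the corresponding triple of the filter of [5], for some monic Hurwitz $\Lambda$ of degree $n$.

*Proof:* The value of $N^*$ is given by Theorem 1. A universal filter of this dimension has $(\Phi,[G\ H])$ controllable. Otherwise Lemma 2 would give a smaller admissible triple, contrary to the proof of Theorem 1(ii).

Take $\tau=1$ in that proof. Then $\deg\psi=N_u$, and (10) and (11) give
$$n+d\le N_u+d\le\deg\omega\le n+d .$$
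Hence $N_u=n$ and $\omega=\psi\mu$. Since $\deg\bar\chi=n+d$ and $\bar\chi\mid\chi\mid\omega$, we get $\bar\chi=\chi=\psi\mu$. In particular, every element of $\mathcal D$ already satisfies $\mu\mid\delta$.

By (5), $\gamma=\psi$. Thus $\psi$ is Hurwitz and divides $\theta$, so
$$\mathcal D=\psi\mathbb R[s]\times\psi\mu\mathbb R[s].$$
This is the module of the filter of [5] with $\Lambda=\psi$, and (F3) completes the proof. $\Box$

**Remark 2.** Problem 1 does not ask for an observer, a built-in internal model, or equal poles in the input and output filters. By Theorem 2, minimality forces all three when $m=p=1$ and $n\ge2$. In this case, the proof of the lower bound uses only a dense set of plants. Hence a filter with fewer than $2n+n_z$ states fails on a nonempty open set of transfer functions of order $n$.

**Remark 3.** Reference [5] compares several control laws for $n=m=5$, $p=1$ and $q=n_z=4$. Table I adds the minimum for this case. The larger filters also support an LQR design, which Problem 1 does not require.

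**Table I. Comparison of filter dimensions**

| Method | Dimension | Value |
|---|---|---|
| Reference [3] | $(n+n_z)(m+2p)$ | 63 |
| Reference [4] | $n(m+p+q)+n_z$ | 54 |
| Reference [5] | $n(m+p)+n_z$ | 34 |
| Theorem 1 (minimum) | $n+\lceil n/m\rceil+n_z$ | 10 |

## V. Main Results for Multi-Output Plants

Throughout this section $2\le p\le m$.

### A. A Lower Bound

With several outputs, a plant can use an unfavorable output direction as well as an unfavorable input direction.

**Theorem 3.** Let $2\le p\le m$. For the class of plants defined by Assumptions 1–4,
$$N^*\ge\frac{m}{m-1}(n-p-1)-p\ \ge\ \frac{mn}{m-1}-2p-4 .$$

*Proof:* Consider a universal filter. To secure nonresonance, we use plants of the form $P=\sigma^{-1}[I_p\ 0]+P_1$ and absorb the first term into the filter. The closed loop is then that of $P_1$ with
$$\Phi'=\begin{bmatrix}-I_p&0\\H&\Phi\end{bmatrix},\quad G'=\begin{bmatrix}[I_p\ 0]\\G\end{bmatrix},\quad H'=\begin{bmatrix}0\\H\end{bmatrix},\quad K'=[0\ K].$$
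Let $N'=N+p$ and $\bar n=n-p$. Let $\mathcal C$ be the controllable subspace of $(\Phi',G')$, and set $c=\dim\mathcal C\ge1$ and $k=\lfloor(N'-c)/p\rfloor$.

Since $p(k+1)>N'-c$, there is a nonzero $h=\sum_{j=0}^kh_js^j\in\mathbb R[s]^p$ with $g_0:=\sum_j\Phi'^jH'h_j\in\mathcal C$. By (7), for some polynomial vector $g$,
$$H'h=(sI-\Phi'-G'K')g+(G'K'g+g_0).$$
The last term has coefficients in $\mathcal C$, which is invariant under $\Phi'+G'K'$. Let $\delta$ be the characteristic polynomial of the restriction of $\Phi'+G'K'$ to $\mathcal C$. Then
$$\varrho=\delta\,(sI-\Phi'-G'K')^{-1}H'h$$
is polynomial. The vector $\xi=K'\varrho$ has degree at most $c+k-1$, and $(sI-\Phi')\varrho=G'\xi+H'h\delta$.

Apply Lemma 4 to $\{\xi:(sI-\Phi')^{-1}G'\xi\text{ is polynomial}\}$, which has codimension $c$. With the resulting $\tau$ and $\psi$, put $r=k+\deg\tau$ and
$$\mathcal M=\{(\delta,\tau\xi):\ (sI-\Phi')^{-1}(G'\xi+H'h\delta)\text{ is polynomial}\}.$$
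This module has finite codimension and does not depend on $K$. Up to a constant factor, its polynomial $\psi$ in (5) is the one just obtained. We claim that
$$\bar n-1\le c-\lceil c/m\rceil+k. \tag{12}$$

If $\bar n\le r+1$, this follows from the bound on $\deg\tau$. Otherwise take $P_1=\alpha h\tau/a$, with $a$ monic of degree $\bar n$ and $\deg\alpha\le\bar n-1-r$. This matrix is strictly proper and has rank at most one. For generic $(a,\alpha)$, its minimal realization therefore has characteristic polynomial $a$, and $a$ is coprime to $\mu$. The first $p\times p$ minor of $P(\lambda)$ is nonzero on $\lambda(S)$ when $\alpha=0$, hence also generically. The parallel connection is thus generically a test plant.

By (4), its closed-loop characteristic polynomial is
$$\frac{\det(sI-\Phi'-G'K')}{\delta}\,\big(a\delta-\alpha\tau\xi\big),$$
and the first factor is a polynomial. By Lemma 2, Lemma 3 applies with $L=c$. It gives
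$$\deg\tau+\lceil c/m\rceil\le\deg\psi\le\deg\omega\le c+r-\bar n,$$
which proves (12).

Finally, $1/p\le1/2\le(m-1)/m$, so (12) yields
$$n-p-1\le\frac{m-1}{m}\,c+\frac{N'-c}{p}\le\frac{m-1}{m}(N+p).$$
This is the first inequality. The second follows from $(p+1)/(m-1)\le3$. $\Box$

### B. Construction of Small Universal Filters

A universal filter must also handle plants whose matrix $A$ is not cyclic. The following lemma takes care of them.

**Lemma 6.** Let $M$ be a module of real dimension $\nu_0$ generated by $b_1,\dots,b_p$. Let $\mathcal B_j$ be the span of the $s^ib_l$ with $0\le i<j$ and $1\le l\le p$. Let $c\ge1$ and $k\ge0$ be integers such that
$$\nu_0\le(m-1)c+k,\qquad\text{and}\qquad p<m\ \text{ or }\ \nu_0\le m^2k. \tag{13}$$
Then, for generic $(\zeta_1,\dots,\zeta_{m-1})\in M^{m-1}$,
$$\mathcal B_k+\operatorname{span}\{s^i\zeta_j:\ 0\le i<c,\ 1\le j\le m-1\}=M. \tag{14}$$

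*Proof:* Since (14) is a rank condition, we may complexify. It fails if and only if some nonzero linear functional $f$ vanishes on its left side.

Let $g$ be the monic polynomial of least degree with $f(gM)=0$, and let $\varepsilon=\deg g$. There are finitely many possible $g$, since $g$ divides the minimal polynomial of $M$. The functionals $f(s^i\,\cdot)$ with $i<c$ span a space of dimension $\min\{c,\varepsilon\}$. Thus the tuples excluded by $f$ form a subspace of codimension $(m-1)\min\{c,\varepsilon\}$.

For a given $g$, the functional $f$ ranges, up to scale, over a set of dimension at most $t_g-1$, where $t_g=\dim M/(gM+\mathcal B_k)$. It therefore suffices to prove
$$t_g\le(m-1)\min\{c,\varepsilon\}.$$

The spaces $\mathcal B_j$ increase strictly until they equal $M$. Hence $t_g\le\max\{0,\nu_0-k\}\le(m-1)c$.

Next let $\nu'=\dim M/gM\le\min\{p\varepsilon,\nu_0\}$. If $p<m$, then $t_g\le\nu'\le(m-1)\varepsilon$. If $p=m$, let $r_j$ be the increase in dimension from the image of $\mathcal B_{j-1}$ to the image of $\mathcal B_j$ in $M/gM$. The $r_j$ are nonincreasing, are at most $m$, and vanish for $j>\varepsilon$. Also $t_g=\sum_{j>k}r_j$. If $r_{k+1}\le m-1$, the bound follows. Otherwise $r_j=m$ for all $j\le k$, and $\nu'\le m^2k$ gives
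$$t_g=\nu'-mk\le\nu'(1-1/m)\le(m-1)\varepsilon .\qquad\Box$$

We now obtain a pole placement result that holds for every plant.

**Lemma 7.** Let $W=QD^{-1}$ be a right coprime fraction of a $p\times m$ rational matrix, and let $\nu_0=\deg\det D$. Suppose that $c\ge1$ and $k\ge0$ satisfy (13) and that $W=O(s^{c-k-1})$ as $s\to\infty$. Then, for every $\phi$ of degree $\nu_0+mc$, there are an $m\times m$ monic polynomial matrix $D_c$ of degree $c$ and an $m\times p$ polynomial matrix $Q_c$ of degree at most $k$ such that $\det(D_cD-Q_cQ)$ is a nonzero constant multiple of $\phi$.

*Proof:* We may take $D$ column reduced, with column degrees $\kappa_1,\dots,\kappa_m$. For $j\ge0$, let $\mathcal R_j$ be the space of polynomial rows $w$ with $\deg w_i\le\kappa_i+j$, or equivalently $wD^{-1}=O(s^j)$. Its dimension is $\nu_0+m(j+1)$.

Let $M=\mathbb R[s]^{1\times m}/\mathbb R[s]^{1\times m}D$, and write $[w]$ for the class of $w$. Then $\dim M=\nu_0$, and $\mathcal R_0$ maps onto $M$. By coprimeness, the classes $b_1,\dots,b_p$ of the rows of $Q$ generate $M$. Define
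$$\mathcal V=\{w\in\mathcal R_c:\ [w]\in\mathcal B_{k+1}\}.$$
We show that $\det:\mathcal V^m\to\mathcal P_{\nu_0+mc}$ is onto, where $\mathcal V^m$ denotes the square matrices with rows in $\mathcal V$.

We use the following observation twice. Consider a finite-dimensional space of polynomial matrices of size $(m-1)\times m$ or $m\times(m-1)$. Suppose that evaluation at each $\lambda\in\mathbb C\cup\{\infty\}$ maps its complexification onto all complex matrices of that size. Then a generic element has rank $m-1$ at every $\lambda$. Indeed, loss of rank has codimension two, while $\lambda$ varies in one dimension. Evaluation at $\infty$ means taking the coefficients of the highest permitted degrees.

*Step 1.* By the observation and Lemma 6, there is an $(m-1)\times m$ matrix $\Delta$ with rows in $\mathcal R_0$ that has rank $m-1$ on $\mathbb C\cup\{\infty\}$ and satisfies
$$M=\mathcal B_k+\{[g\Delta]:\ g\in\mathcal P_{c-1}^{1\times(m-1)}\}. \tag{15}$$

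*Step 2.* Let $\mathcal K=\{g\in\mathcal P_c^{1\times(m-1)}:g\Delta\in\mathcal V\}$. After complexification, we claim that any constant row $g_0$ is the value of an element of $\mathcal K$ at any prescribed $\lambda$.

For $\lambda=\infty$, (15) gives a $g_1$ of degree less than $c$ with $[(s^cg_0+g_1)\Delta]\in\mathcal B_k$. For finite $\lambda$, the generators $b_l$ span $M/(s-\lambda)M$. Hence $[g_0\Delta]=\beta_0+(s-\lambda)\zeta$ with $\beta_0\in\mathcal B_1$ and $\zeta\in M$. By (15), $\zeta=\beta_1-[g_1\Delta]$ with $\beta_1\in\mathcal B_k$ and $\deg g_1<c$. Then $g=g_0+(s-\lambda)g_1$ satisfies
$$[g\Delta]=\beta_0+(s-\lambda)\beta_1\in\mathcal B_{k+1},$$
which proves the claim.

The observation now gives an $m\times(m-1)$ matrix $\Theta$ with rows in $\mathcal K$ and rank $m-1$ on $\mathbb C\cup\{\infty\}$.

*Step 3.* The matrix $T_0=\Theta\Delta$ lies in $\mathcal V^m$, and $\det T_0=0$. Let the column $\Delta^\perp$ and the row $\Theta^\perp$ consist of the signed maximal minors of $\Delta$ and $\Theta$. Then $\operatorname{adj}T_0=\Delta^\perp\Theta^\perp$, so the differential of $\det$ at $T_0$ is
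$$V\mapsto\Theta^\perp V\Delta^\perp,\qquad V\in\mathcal V^m. \tag{16}$$

The map $w\mapsto w\Delta^\perp$ sends $\mathcal R_c$ into $\mathcal P_{\nu_0+c}$. Since $\Delta$ has full rank on $\mathbb C\cup\{\infty\}$, its kernel is $\{g\Delta:\deg g\le c\}$. Its rank is therefore $\nu_0+m(c+1)-(m-1)(c+1)=\nu_0+c+1$, so it is onto. By (15), $\mathcal R_c$ is the sum of $\mathcal V$ and this kernel. Hence $\mathcal V\Delta^\perp=\mathcal P_{\nu_0+c}$.

Similarly, $f\mapsto\Theta^\perp f$ sends $\mathcal P_{\nu_0+c}^m$ into $\mathcal P_{\nu_0+mc}$ with kernel $\Theta\,\mathcal P_{\nu_0}^{m-1}$. Its rank is $m(\nu_0+c+1)-(m-1)(\nu_0+1)=\nu_0+mc+1$, so it is onto as well.

Thus (16) is onto, and the image of $\det$ contains a neighborhood of zero. Scaling one row shows that the image is all of $\mathcal P_{\nu_0+mc}$.

*Step 4.* Choose $T\in\mathcal V^m$ with $\det T=\phi$. By the definition of $\mathcal V$, $T=D_cD-Q_cQ$ with $D_c$ polynomial and $\deg Q_c\le k$. Since $TD^{-1}=O(s^c)$ and $Q_cW=O(s^{c-1})$, the matrix $D_c=TD^{-1}+Q_cW$ has degree at most $c$. Its coefficient of $s^c$ is nonsingular, because $\det(TD^{-1})$ grows exactly like $s^{mc}$. Multiplying $D_c$ and $Q_c$ on the left by the inverse of this coefficient completes the proof. $\Box$

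**Theorem 4.** Let $2\le p\le m$ and $\nu=n+n_z$. For the class of plants defined by Assumptions 1–4,
$$N^*\le\begin{cases}n_z+m\lceil \nu/(m-1)\rceil,&p<m,\\[2pt] n_z+m\lceil \nu/m\rceil+2m\lceil \nu/m^2\rceil,&p=m.\end{cases} \tag{17}$$
Consequently, if $2\le p<m$ or $p=m=2$, then
$$\frac{mn}{m-1}-2p-4\ \le\ N^*\ \le\ \frac{mn}{m-1}+3n_z+3m. \tag{18}$$
If $p=m\ge3$, the same lower bound holds, and $N^*\le(1+2/m)n+3n_z+3m$.

*Proof:* If $p<m$, let $k=0$ and $c=\lceil\nu/(m-1)\rceil$. If $p=m$, let $k=\lceil\nu/m^2\rceil$ and $c=k+\lceil\nu/m\rceil$. In both cases (13) holds for all $\nu_0\le\nu$.

Let $\eta\in\mathbb R^p$ collect the first state of each copy in (2), so that $\mu(\mathrm d/\mathrm dt)\eta=e$. Let $\rho$ consist of $z$ and the chains
$$\sigma^{-j}u\quad(1\le j\le c),\qquad \sigma^{-j}\eta\quad(1\le j\le k).$$
Its dimension $n_z+mc+pk$ is the right side of (17).

Consider any plant in the class. The system $(Y,J)$ with output $\eta$ has order $\nu$ and transfer matrix $P/\mu$. It is stabilizable by Lemma 1. It is also observable, since for $u=0$ and $v=0$ the identity $\eta\equiv0$ implies $z\equiv0$ and $y\equiv0$, and then $x\equiv0$.

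Let $W=\sigma^{c-k}P/\mu=QD^{-1}$ be a right coprime fraction. Multiplication by $\sigma^{c-k}$ creates no finite poles and can remove poles only at $-1$. Hence $\det(sI-Y)/\det D$ is a Hurwitz polynomial, and $\nu_0=\deg\det D\le\nu$.

Apply Lemma 7 with a Hurwitz $\phi$, and expand
$$\sigma^{-c}D_c=I-\sum_{j=1}^cK_j\sigma^{-j},\qquad \sigma^{-k}Q_c=\sum_{j=0}^kK_j'\sigma^{-j}.$$
The control law
$$u=\sum_{j=1}^cK_j\sigma^{-j}u+\sum_{j=0}^kK'_j\sigma^{-j}\eta$$
has the form $u=K\rho$, since $\eta$ is part of $z$. Its closed-loop characteristic polynomial is
$$\sigma^{pk}\det(sI-Y)\det(D_c-Q_cW)=\sigma^{pk}\,\frac{\det(sI-Y)}{\det D}\,\det(D_cD-Q_cQ),$$
which is Hurwitz. Lemma 1 gives regulation, so (17) holds. The remaining statements follow from (17) and Theorem 3. $\Box$

**Remark 4.** Step 3 of Lemma 7 linearizes the pole placement map at a dependent compensator, a technique due to [16]–[18]. In those works it gives results for generic plants. Lemma 6 and Steps 1–2 construct a suitable dependent compensator for every plant, within the structure imposed by the fixed filter.

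**Remark 5.** The gains in Theorems 1 and 4 are constructed from a model of the plant. We do not claim that the smaller filters reconstruct $x$, or that the value iteration algorithms of [5] apply to them.

## VI. Numerical Examples

Let $n=2$, $p=1$ and $S=0$, so that $\dot z=e$. Both examples use
$$P_0(s)=\frac{s-2}{(s-1)(s-3)}.$$

### A. The scenario where $m=1$

Here $N^*=5$. Take the filter of [5] with $\Lambda=\sigma^2$, realized by chains of lags, and delete the state $\sigma^{-2}y$. This leaves
$$\rho=\operatorname{col}(\sigma^{-1}u,\ \sigma^{-2}u,\ \sigma^{-1}y,\ z).$$
Every gain gives $\xi_K=\sigma^2f$ and $\delta_K=s\sigma g$, with $\deg f\le1$ and $g$ monic of degree two. By (8), the closed-loop polynomial for $P_0$ is $\sigma\phi$, where
$$\phi=s(s-1)(s-3)g-(s-2)\sigma f.$$
Thus $\phi(0)=2f(0)$, $\phi(1)=2f(1)$ and $\phi(3)=-4f(3)$. Since $f$ is affine,
$$6\phi(1)+\phi(3)=4\phi(0).$$
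A monic Hurwitz polynomial has positive coefficients and cannot satisfy this identity. Hence no gain stabilizes $P_0$.

### B. The scenario where $m=2$

The filter of [5] now has seven states, while the universal filter (9) has four:
$$\rho=\operatorname{col}(\sigma^{-1}u_1,\ \sigma^{-1}u_2,\ \sigma^{-1}y,\ z).$$
Take $P=[P_0\ \ 0]$, so that the second input does not act on the plant, and let
$$K=\begin{bmatrix}0&1&0&-186.5\\151.5&-7&404&1492.5\end{bmatrix}.$$
Then $\delta_K=s\sigma g$, and the first entry of $\xi_K$ is $\sigma f$, where
$$g=s^2+9s-143.5,\qquad f=-186.5s^2+218s+0.5.$$
Direct multiplication gives $s(s-1)(s-3)g-(s-2)f=\sigma^5$. All six closed-loop eigenvalues therefore equal $-1$, and $e(t)\to0$ by Lemma 1. This illustrates why extra inputs reduce $N^*$: each adds a row of adjustable gains acting on the filter, even if it has no effect on the plant.

## VII. Conclusions

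We have studied how many states a plant-independent filter needs for output regulation by a static gain. For single-output plants, the minimum is $n+\lceil n/m\rceil+n_z$ under the conditions of Theorem 1. For single-input single-output plants of order at least two, the filter of [5] is minimal and essentially unique. For multi-output plants, the minimum is $mn/(m-1)+O(m+n_z)$, except possibly when $p=m\ge3$.

Three matters remain open: the exact coefficient of $n$ for $p=m\ge3$, the orders excluded in Theorem 1(ii), and a direct data-driven method for learning the gains of the smaller filters.
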